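# A Short Proof Of Nash Equilibrium Generation By Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Cittern and Edalat that reinforcing the payoffs of one or both agents in a two-action game almost surely creates a strict Nash equilibrium at a chosen outcome. The original argument determines the limits of coupled Q value recursions and then treats the reinforcement sets case by case. We replace this analysis by one non-increasing quantity, which controls the difference between an agent's Q values even when its rewards are unbounded. The same proof allows arbitrary learning rates and other reinforcement rules. In an appendix we prove the theorem for $n$ reinforced agents, and show that the version with several reactive agents needs an additional hypothesis.

## 1 Introduction

Agents who learn independently can become trapped at a poor equilibrium. Cittern and Edalat [1] proposed a remedy in which an external agent multiplies the payoffs of selected outcomes each time that they occur. Their main result [1, Theorems 4.1 and 4.2] is that a target outcome then almost surely becomes a strict Nash equilibrium (NE). It covers both a Q-learner facing a best-responding opponent and a pair of Q-learners.

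To prove this it is enough to show that the target keeps being played. The difficulty is that outcomes other than the target may also be reinforced. Rewards can then grow without bound while the target is avoided, and the Q-learning update can pass this growth on to the unwanted action.

A softmax learner, however, responds only to the *difference* between its two Q values. We bound this difference from one side, using the fact that each update is a convex combination. Together with a Borel–Cantelli argument, which we also prove, this gives the theorem. No limit of Q values is needed, and all admissible reinforcement sets are handled together.

Section 2 discusses earlier work and Section 3 recalls the model. The proof is in Section 4, and Section 5 notes some extensions. Games with more than two agents are treated in the Appendix.

## 2 Related Work

The model and the convergence theorems are due to Cittern and Edalat [1], whose proof is the only earlier one that we know. Its centre is [1, Lemma 4.2], which finds the limit of two asynchronously updated recursions by studying invariant regions for four families of planar maps. Comparison results then deal with fluctuating rewards and with an action that is no longer updated. Finally, infinite products and growth estimates exclude the unwanted patterns of play for each choice of reinforcement sets. We use none of these results.

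For Q-learning [7] with bounded rewards there is a standard way to establish exploration. The Q values are bounded, by an induction given by Gosavi [3], and so softmax probabilities stay away from zero, as noted for example by Rokhlin [5]. Lévy's conditional Borel–Cantelli lemma [4] then shows that actions are tried infinitely often; Singh et al. [6] use it for this purpose. We follow this outline, which already suffices when only the target is reinforced. What we add is Lemma 4.1, which takes the place of boundedness and also covers the reinforcement sets for which boundedness fails.

The summability argument in Appendix A.2 is similar in spirit to Rubin's criterion for a strongly reinforced urn to settle on one colour (see [2]), although we do not use that result.

## 3 Framework

We recall the model of [1] in lighter notation. Agents $\alpha_1$ and $\alpha_2$ each have actions $1$ and $2$, and their initial payoff matrices $U$ and $V$ have positive entries. The target outcome is $\tau=(1,1)$. In [1] the outcome $(2,2)$ is an initial NE, but we will not need this. We write $a_t$ for the outcome of round $t=0,1,\dots$, and $\mathcal F_t$ for the history before that round. Each agent is either reactive or reinforced.

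### 3.1 Reactive Agents

The payoffs of a reactive agent are fixed. In each round $t\ge1$ it plays a best response to its opponent's previous action. Its opening move and its way of breaking ties are arbitrary.

### 3.2 Reinforced Agents

Each reinforced agent has its own parameters $r>1$, $k>1$ and $\delta\in[0,1)$, and its own *reinforcement set* $\eta$ of outcomes. Let $M_t$ be its payoff matrix before round $t$. If $a_t\in\eta$, the entry at $a_t$ is multiplied by $r$ to give $M_{t+1}$; otherwise $M_{t+1}=M_t$. The agent's reward is $M_{t+1}(a_t)$.

Its *Q-state* $s_t$ is the ranking, with ties, of the entries of $M_t$. We write $E$ for the finite set of rankings. The agent keeps a table $Q_t:E\times\{1,2\}\to\mathbb R$, with $Q_0$ arbitrary. Put
$$x_t=Q_t(s_t,1),\qquad y_t=Q_t(s_t,2).$$
Given $\mathcal F_t$, and independently of the other agent, it chooses its action $b_t$ to be $1$ with probability
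$$p_t=\frac{k^{x_t}}{k^{x_t}+k^{y_t}}=\frac1{1+k^{\,y_t-x_t}}. \tag{1}$$
It then changes one entry of the table:
$$Q_{t+1}(s_t,b_t)=(1-\ell_t)\,Q_t(s_t,b_t)+\ell_t z_t,\qquad z_t=M_{t+1}(a_t)+\delta\max_b Q_t(s_{t+1},b). \tag{2}$$
The learning rate $\ell_t$ is the reciprocal of the number of occurrences of the pair $(s_t,b_t)$ up to and including round $t$. Section 4 uses only that $0\le\ell_t\le1$.

We call $\eta$ *admissible* if it contains $\tau$ and contains no outcome in which the agent plays $2$. For two agents, these are exactly the reinforcement sets allowed in [1].

**Definition 3.1.** *The reinforced game converges to the target NE if, from some round on, $\tau$ is a strict NE of the current payoff matrices.*

This is the notion of convergence used in [1]. Throughout, we let
$$F=\{\tau\text{ is played only finitely often}\}.$$
Outside $F$, a reinforced agent with admissible $\eta$ sees its payoff at $\tau$ tend to infinity, while its payoff for deviating from $\tau$ never changes. Hence, provided that every reactive agent strictly loses by deviating from $\tau$, almost sure convergence follows from $P(F)=0$.

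## 4 Convergence

Section 4.1 contains our two lemmas and the theorem for one reinforced agent. In Section 4.2 the same lemmas give the theorem for two.

### 4.1 Reinforcing A Single Agent

When $\alpha_1$ is reactive and $\alpha_2$ is reinforced, the criterion of [1] is:
$$U_{11}>U_{21}\quad\text{and}\quad\eta_2\text{ is admissible}. \tag{C1}$$

The first lemma is deterministic and applies to any reinforced agent.

**Lemma 4.1.** *Let $\eta$ be admissible and let $o$ be an outcome. Consider any play in which, for all large $t$, $b_t=1$ implies $a_t=o$. Then $\inf_t p_t>0$ along this play.*

*Proof.* Eventually $M_t(o)$ is the only payoff that can change. Since it never decreases, its comparison with each of the other payoffs changes at most twice more. We may therefore choose $T$ such that, for $t\ge T$, the Q-state is constant and $b_t=1$ implies $a_t=o$. Put
$$K=\frac{\max_a M_0(a)}{1-\delta},\qquad v_t=\frac{M_t(o)}{1-\delta},$$
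and
$$\Phi_t=\max(x_t,y_t,K)-\min(x_t,v_t)\ \ge\ 0.$$

We claim that $\Phi_{t+1}\le\Phi_t$ for $t\ge T$. Drop the index $t$, and mark values at time $t+1$ with a prime. Let $L=\min(x,v)$, so that $x,y,K\le L+\Phi$.

If the agent plays $2$, then $x$ and $v$ do not change. The reward is an initial payoff, so
$$y'\le(1-\ell)\,y+\ell(1-\delta)\,K+\ell\delta\max(x,y)\le\max(x,y,K).$$
Thus $\Phi'\le\Phi$.

If the agent plays $1$, then $y'=y$, $v'\ge v\ge L$, and
$$x'=(1-\ell)\,x+\ell(1-\delta)\,v'+\ell\delta\max(x,y).$$
This is a convex combination of $x$, $v'$ and $\max(x,y)$, all of which lie in $[L,\,v'+\Phi]$. Hence $L\le x'\le v'+\Phi$. The lower bound gives $L'\ge L$, and so $y',K\le L'+\Phi$. The upper bound gives $x'\le\min(x',v')+\Phi=L'+\Phi$. Again $\Phi'\le\Phi$.

It follows that $y_t-x_t\le\Phi_t\le\Phi_T$, and so $p_t\ge1/(1+k^{\Phi_T})$, for all $t\ge T$. The finitely many earlier $p_t$ are also positive. □

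The bound just obtained depends on the play. The following half of Lévy's lemma [4] allows for this.

**Lemma 4.2.** *Let $A_t\in\mathcal F_{t+1}$ be events. Almost surely, if only finitely many $A_t$ occur, then $\sum_t P(A_t\mid\mathcal F_t)<\infty$.*

*Proof.* Let $N_t$ be the number of $A_0,\dots,A_{t-1}$ that occur. As $N_t$ is $\mathcal F_t$-measurable,
$$\mathbb E\sum_t2^{-N_t}P(A_t\mid\mathcal F_t)=\mathbb E\sum_t2^{-N_t}\mathbf 1_{A_t}\le1+\tfrac12+\tfrac14+\dots=2.$$
The series on the left is thus almost surely finite. If finitely many $A_t$ occur, its weights $2^{-N_t}$ are bounded away from zero. □

**Theorem 4.1** ([1, Theorem 4.1]). *Under (C1), the reinforced game almost surely converges to the target NE.*

*Proof.* On $F$, Lemma 4.1 applies to $\alpha_2$ with $o=(2,1)$, so $\inf_t p_t>0$. By Lemma 4.2 with $A_t=\{b_t=1\}$, almost surely on $F$ the agent $\alpha_2$ plays $1$ infinitely often. In each round $t$ immediately following such a choice, $\alpha_1$ plays $1$ because $U_{11}>U_{21}$, and so $P(a_t=\tau\mid\mathcal F_t)=p_t$.

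Therefore $\sum_tP(a_t=\tau\mid\mathcal F_t)$ diverges almost surely on $F$. By Lemma 4.2 it also converges almost surely on $F$. Hence $P(F)=0$. □

### 4.2 Reinforcing Both Agents

For two reinforced agents, the criterion of [1] places no restriction on the payoffs:
$$\eta_1\text{ and }\eta_2\text{ are admissible}. \tag{C2}$$

**Theorem 4.2** ([1, Theorem 4.2]). *Under (C2), the reinforced game almost surely converges to the target NE.*

*Proof.* Write $p_t^{(i)}$ for the probability (1) of agent $\alpha_i$. On $F$, Lemma 4.1 applies to $\alpha_1$ with $o=(1,2)$ and to $\alpha_2$ with $o=(2,1)$. Thus
$$\sum_tP(a_t=\tau\mid\mathcal F_t)=\sum_tp_t^{(1)}p_t^{(2)}=\infty$$
on $F$, and Lemma 4.2 gives $P(F)=0$. □

## 5 Conclusion

We have derived the two-agent convergence theorems of [1] from the monotonicity of a single quantity. As in [1], the conclusion concerns the payoff matrices. We do not claim a rate of convergence, or that the agents eventually play nothing but the target.

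The proof gives somewhat more than was stated. The learning rates may be any numbers in $[0,1]$. Multiplication by $r$ may also be replaced by any rule that never lowers the reinforced entry and sends it to infinity under repeated application. This includes adding a positive constant, an alternative that is mentioned but not analysed in [1].

## Appendices

## A Convergence Proofs For $n$ Agents, 2 Actions

The definitions of Section 3 extend to $n$ agents, with outcomes in $\{1,2\}^n$ and $\tau=(1,\dots,1)$. A reactive agent now best responds to the previous actions of all the others. Nothing in this appendix is needed for Section 4.

### A.1 Reinforcing a single agent

Theorem A.1 of [1] asserts convergence when one agent is reinforced, its reinforcement set is admissible, and every reactive agent strictly loses by deviating from $\tau$. These hypotheses are not sufficient.

**Example A.1.** Let $n=3$. The reinforced agent $\alpha_3$ has $\eta=\{\tau\}$, and initially receives $1$ for action $1$ and $2$ for action $2$. Each reactive agent receives $2$ for action $2$; for action $1$ it receives $3$ at $\tau$ and $1$ otherwise. The hypotheses hold, and $(2,2,2)$ is an NE.

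A reactive agent's best response is $1$ only if both other agents have just played $1$. With positive probability $\alpha_3$ opens with $2$. Both reactive agents then play $2$ in round $1$, whatever their opening moves, and hence in every later round. So $\tau$ is never played and no payoff changes. Since $\alpha_3$ gains by deviating from $\tau$, the target never becomes an NE.

The outcome sequence in the proof of [1, Lemma A.1] presupposes that the reactive agents follow the reinforced agent. With this assumption made explicit, the result holds.

**Theorem A.1.** *Let one agent be reinforced, with an admissible reinforcement set. Suppose that every reactive agent strictly loses by deviating from $\tau$, and that its response is always the reinforced agent's previous action. Then the reinforced game almost surely converges to the target NE.*

*Proof.* From round $1$ on, the reactive agents all play the same action. When the reinforced agent plays $1$, the outcome is therefore either $\tau$ or the outcome $o$ in which all the others play $2$. The proof of Theorem 4.1 applies with this $o$. □

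### A.2 Reinforcing all agents

When all $n$ agents are reinforced, the criterion of [1] is:
$$\text{each }\eta_i\text{ is either }\{\tau\}\text{ or the set of all outcomes in which }\alpha_i\text{ plays }1. \tag{C3}$$
Several payoffs of one agent can now grow on $F$, so its Q-state need not settle. We replace Lemma 4.1 by the following, which uses the learning rates and the multiplicative rule of Section 3.2.

**Lemma A.1.** *Under (C3), each agent satisfies $\inf_tp_t>0$ almost surely on $F$.*

*Proof.* Fix an agent, and let $C$ bound its initial payoffs and the absolute values of its initial Q values. Rewards are positive, so by induction in (2) all Q values are at least $-C$. By (1), it suffices to bound $y_t$ from above.

If $\eta=\{\tau\}$, then along each play in $F$ the rewards are at most some $C'\ge C$. By induction, as in [3], all Q values are at most $C'/(1-\delta)$.

Suppose instead that every choice of action $1$ is reinforced. Call round $t$ *exceptional* if $b_t=2$ and $y_t<C+\delta x_t$. In any other round with $b_t=2$ we have $s_{t+1}=s_t$ and
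$$z_t\le\max(C+\delta x_t,\ C+\delta y_t)\le\max\big(y_t,\ C/(1-\delta)\big).$$
Thus the larger of $\max_sQ_t(s,2)$ and $C/(1-\delta)$ can increase only in exceptional rounds. It remains to show that there are almost surely finitely many of these.

Since $1-p_t=k^{\,y_t-x_t}p_t$, their expected number is at most
$$\mathbb E\sum_tk^{\,C-(1-\delta)x_t}\,p_t=\mathbb E\sum_{t:\ b_t=1}k^{\,C-(1-\delta)x_t}. \tag{3}$$
Let $u=\min_aM_0(a)>0$ and $d=|\eta|=2^{n-1}$. Suppose that action $1$ has been chosen $m$ times in Q-state $s_t$ before round $t$. If $m\ge1$, then by the choice of learning rates $x_t$ is the mean of the $m$ corresponding values of $z$. Some outcome occurred in at least $m/d$ of those rounds, and on the last such occasion its reward was at least $ur^{m/d}$. Each $z$ is at least its reward minus $C$, so
$$x_t\ge g(m)-C,\qquad\text{where } g(m)=ur^{m/d}/m.$$
This also holds for $m=0$, with $g(0)=0$.

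Each pair $(s_t,m)$ occurs at most once in the right-hand sum of (3). That sum is therefore at most
$$|E|\,k^{2C}\sum_{m\ge0}k^{-(1-\delta)g(m)},$$
which is a finite constant because $g(m)\ge m$ for large $m$. □

**Theorem A.2** ([1, Theorem A.2]). *Under (C3), the reinforced game almost surely converges to the target NE.*

*Proof.* By Lemma A.1, $\sum_tP(a_t=\tau\mid\mathcal F_t)=\sum_t\prod_ip_t^{(i)}$ diverges almost surely on $F$. Lemma 4.2 gives $P(F)=0$. □
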